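\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\zs}{z^\star}

\begin{document}
\title{UAV Circumnavigating a Stationary Target with Any Unknown Sensor That Is Not Constant Near the Desired Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Circumnavigation is the mission in which a UAV orbits an unknown target at a desired distance. Without GPS, it has been solved one sensor at a time, for range, for bearing, and for range rate. This paper asks which sensors suffice and whether the UAV has to know which one it carries. A sensor is any memoryless noisy channel from the relative position of the target to a reading. We consider a stationary target in still air and any turn-rate limit above the rate needed on the orbit. We construct a single randomized controller that achieves circumnavigation almost surely, from every initial state, for every sensor whose output law is not almost everywhere constant near the desired relative position. For sensors whose readings have a density, this condition is also necessary, even if the sensor is known. For a smooth sensor with Gaussian noise whose first nonzero derivative on the orbit has order $\alpha$, the error is $O((\ln\ln t/t)^{1/(2\alpha)})$. From almost every initial state, no controller that knows the sensor improves on this by more than a constant factor. When $\alpha=1$, a revised controller started near the orbit tolerates wind and turn-rate errors of small size $\eta$. Its error is of the optimal order $\eta^{1/3}$, up to a factor logarithmic in the horizon and the failure probability.
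\end{abstract}

\section{Introduction}

Small Unmanned Aerial Vehicles (UAVs) are increasingly expected to work without supervision and without GPS. What they can then do is limited by their sensors, which are few, noisy, and often poorly calibrated. A basic test of this limit is \textit{circumnavigation}, in which a UAV must orbit a target of unknown location at a desired distance.

Work on this mission has steadily reduced the measurements that are needed. In~\cite{Shames12,Deghat14}, the vehicle knows its own position and localizes the target from range or bearing. Range and range rate, without position, were used in~\cite{Matveev11,CaoMCK13}. Cao~\cite{Cao15} removed the range rate by means of a sliding-mode estimator, with the aim of using as few measurements as possible, and left noise, wind, and input saturation for future work. Other range-based controllers, some for moving targets or bounded inputs, were given in~\cite{Milutinovic17,Dong20,Ajami21}, and bearing-only designs are still being refined~\cite{Sui26}. For noisy range rate, recurrence to a neighborhood of the orbit was studied in~\cite{Hashemi13}.

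Each of these controllers is built for one measurement whose meaning is known. Two questions therefore remain. Exactly which measurements make circumnavigation possible? Does the UAV need to know what it is measuring? Existing results with unknown measurement maps rely on a prescribed structure. Source seeking~\cite{Cochran09} and isoline tracking~\cite{DongIso20} use a scalar field of position with a peak or a regular level curve. The localization methods in~\cite{ChenMitra17,Patra20} use samples at known locations and a profile that is unimodal and symmetric, or monotone in range. Robots that learn to use uninterpreted sensors were studied in~\cite{Pierce97,Censi15}. The closest of these works is~\cite{Censi15}, where a learned bilinear model drives the observations to a given goal snapshot. In our problem no goal reading is given, and the sensor need not be monotone or even continuous.

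This paper answers both questions for a stationary target in still air. We call a sensor \textit{informative} if the law of its reading is not almost everywhere constant in any neighborhood of the desired relative position. The results are as follows.
\begin{itemize}
\item[(i)] One randomized controller with bounded turn rate achieves circumnavigation almost surely, from every initial state, for every informative sensor (Theorem~\ref{th:main}).
\item[(ii)] If a sensor whose readings have a density is not informative, then every controller fails from almost every initial state (Theorem~\ref{th:converse}).
\item[(iii)] For smooth sensors of finite order with Gaussian noise, the controller in (i) attains, up to a constant factor, the best almost sure rate available to controllers that know the sensor (Theorems~\ref{th:rate} and~\ref{th:lower}). This covers noisy range-only measurement under input saturation.
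\item[(iv)] For sensors of order one with Gaussian noise, a revised controller is locally robust to wind and turn-rate errors, with the optimal exponent (Theorem~\ref{th:drift}).
\end{itemize}
To our knowledge, no necessary and sufficient condition on the sensor, and no controller independent of the sensor, was previously available for this mission. The results concern what is achievable. The controller integrates its own commands, its memory grows with time, and its constants are large.

The design has two steps. First, rotating the UAV about the target leaves the law of every sensor unchanged. After an integration by parts, this symmetry becomes a linear equation for the target whose coefficients can be estimated without a sensor model. Second, a test decides from the data alone when the solution can be trusted, and the maneuvers are then shrunk. Several ingredients are borrowed. That geometry can be inferred from motions which leave the readings unchanged is an idea of Poincar\'e, developed in~\cite{Philipona03}. The linear equation resembles those of direct methods in vision~\cite{Horn88}, and the integration by parts is that of average derivative estimation~\cite{Hardle89}. We also use Hilbert space embeddings of probability laws~\cite{Sriperumbudur10} and zooming as in quantized control~\cite{Brockett00}. The lower bound in (iii) adapts the disjoint-events argument for iterated-logarithm bounds in sequential testing, which go back to~\cite{Farrell64}.

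Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:controller} presents the controller and proves (i) and (ii). Sections~\ref{sec:rate} and~\ref{sec:drift} prove (iii) and (iv). Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

We identify the plane with $\C$ and write $u\cdot v$ for the Euclidean inner product. As in~\cite{Cao15}, the UAV has position $p$, heading $\psi$, and constant speed $V$, with
\begin{equation}\label{eq:dyn}
\dot p=Ve^{i\psi},\qquad \dot\psi=\omega .
\end{equation}
The target is at $T\in\C$ and the desired radius is $r_d$. The input must satisfy $|\omega|\le\bar\omega$, where $\bar\omega>V/r_d$. The position of the target in the frame of the UAV is
\[
z=e^{-i\psi}(T-p)=re^{-i\theta},
\]
where $r$ is the range and $\theta$ is the bearing angle. The objective is the clockwise orbit, $(r,\theta)\to(r_d,\pi/2)$. Equivalently, $z\to\zs=-ir_d$.

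Let $c=p-ir_de^{i\psi}$ be the center of the circle that the UAV would fly under $\omega=-V/r_d$. Then
\begin{equation}\label{eq:center}
\dot c=(V+r_d\omega)e^{i\psi},\qquad z-\zs=e^{-i\psi}(T-c).
\end{equation}
The \textit{error} is $d(t)=|z(t)-\zs|=|T-c(t)|$, and it bounds $|r(t)-r_d|$. We choose coordinates with $p(0)=0$ and $\psi(0)=0$. Then $p$, $\psi$, and $c$ are functions of the past commands, and $T=z(0)$ is the unknown initial state.

\begin{definition}
A \textit{sensor} is a Markov kernel $Q$ from $\C$ to $\re^m$. Given the past, a reading taken at time $t$ has law $Q(z(t),\cdot)$. The sensor is \textit{informative} if there is no disc centered at $\zs$ on which $Q(z,\cdot)$ equals one fixed law for almost every $z$. It \textit{has a density} if $Q(z,dy)=q(z,y)\lambda(dy)$ for a measurable function $q$ and a probability measure $\lambda$.
\end{definition}

Every quantized sensor has a density in this sense, and so does every sensor with additive noise that has a Lebesgue density. We denote the characteristic function of a reading by
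\[
\chi(z,\nu)=\int e^{i\nu\cdot y}\,Q(z,dy),\qquad \nu\in\re^m .
\]

\begin{definition}
Fix a minimum sampling interval $\tau>0$ and let $t_0=0$. A \textit{controller} has a random seed and takes readings $y_1,y_2,\dots$ at finite times $t_1,t_2,\dots$ with $t_{k+1}\ge t_k+\tau$. The time $t_{k+1}$ and the input on $[t_k,t_{k+1})$ are measurable functions of the seed and of $y_1,\dots,y_k$.
\end{definition}

We write $\Prob_T$ for the law of the seed and the readings. The problem is to find a controller that depends only on $V$, $r_d$, $\bar\omega$, $\tau$, and $m$, and that achieves $d(t)\to0$ for as many sensors as possible.

\section{A Controller Based on an Unknown Measurement}\label{sec:controller}

The controller keeps an estimate $\hat T$ of the target and a \textit{level} $j\in\{0,1,2,\dots\}$. The level sets the \textit{scale} $\delta=2^{-j}$, in any fixed unit of length. It also selects a sampling density $f$ and a window $g$ on the plane:
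\[
\begin{array}{lll}
j=0: & f(\xi)=\frac{1}{2\pi}e^{-|\xi|^2/2}, & g(\xi)=e^{-|\xi|^2},\\[1mm]
j\ge1: & f(\xi)=\frac1\pi\one\{|\xi|<1\}, & g(\xi)=(1-|\xi|^2)^2\,\one\{|\xi|<1\}.
\end{array}
\]
Level $0$ searches the whole plane, and the other levels search near $\hat T$. The controller has four components.

\textit{Shift.} Let $\Delta_0=\pi(r_d-V/\bar\omega)$. To move $c$ by $\Delta$ with $|\Delta|\le\Delta_0$, apply
\begin{equation}\label{eq:shift}
\omega=-\frac{V}{R(\psi)},\qquad R(\psi)=r_d+\frac1\pi\,\mathrm{Re}(\Delta e^{-i\psi}),
\end{equation}
until $\psi$ has decreased by $2\pi$. A longer displacement is split into $\lceil|\Delta|/\Delta_0\rceil$ equal ones.

\textit{Probe.} Draw $\xi$ with density $f$ and $\phi$ uniform on $[0,2\pi)$, independently of each other and of the past. Shift $c$ to $\hat T+\delta\xi$. Apply $\omega=-V/r_d$ for time $\tau$ and then until $\psi=\phi$ modulo $2\pi$. Take a reading $y$. By~\eqref{eq:center}, it is taken at
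\begin{equation}\label{eq:probe}
z=\zs+\delta e^{-i\phi}(x-\xi),\qquad x=\frac{T-\hat T}{\delta}.
\end{equation}

\textit{Test.} For $(\kappa,l)\in\re^2\times\mathbb Z$, let
\[
\Phi_{\kappa,l}(\xi,\phi)=g(\xi)e^{i(\kappa\cdot\xi+l\phi)} .
\]
Let $\mu$ be the product of the standard Gaussian law of $\kappa$ and the weights $2^{-|l|}/3$. Let $\Gamma_\delta$ be the Gaussian mixture $\sum_{k\ge0}2^{-k-1}\mathcal N(0,\delta^{-2k}I_m)$ on $\re^m$. We regard the space $\mathcal H=L^2(\mu\otimes\Gamma_\delta)$ of complex functions of $(\kappa,l,\nu)$ as a real Hilbert space. Write $D_v$ for the derivative in the planar variable along the vector $v$. Each probe gives a real-linear map $\mathsf a:\C\to\mathcal H$ and a vector $\mathsf b\in\mathcal H$,
\begin{equation}\label{eq:stat}
\mathsf a v=e^{i\nu\cdot y}\,\frac{D_{iv}\Phi_{\kappa,l}(\xi,\phi)}{f(\xi)},\qquad
\mathsf b=e^{i\nu\cdot y}\,\frac{(\partial_\phi+D_{i\xi})\Phi_{\kappa,l}(\xi,\phi)}{f(\xi)} .
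\end{equation}
Let $\hat A$ and $\hat b$ be their averages over $N$ probes, and let $\smin(\hat A)=\min_{|v|=1}\norm{\hat Av}$. The test with tolerance $\varepsilon>0$ \textit{passes} if $\hat A$ is injective and the minimizer $\hat x$ of $\norm{\hat Av-\hat b}$ over $v\in\C$ satisfies
\begin{equation}\label{eq:test}
\smin(\hat A)\ge\varepsilon(9+8|\hat x|).
\end{equation}
This is a least-squares problem in two real unknowns, so only inner products of the quantities~\eqref{eq:stat} are needed.

\textit{Stage.} Start with $\hat T_1=c(0)$, $j_1=0$, and $S_0=0$. Stage $n$ performs probes with estimate $\hat T_n$ and scale $\delta_n=2^{-j_n}$. After $N=1,2,4,\dots$ of these probes, it runs the test on them with
\begin{equation}\label{eq:tol}
\varepsilon=80\sqrt{\ln(n+1)/N}.
\end{equation}
The stage \textit{succeeds} as soon as a test passes. It \textit{fails} as soon as a test with $N>S_{n-1}$ does not pass. Let $N_n$ be the number of probes used, let $S_n=S_{n-1}+N_n$, and set
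\begin{equation}\label{eq:update}
(\hat T_{n+1},j_{n+1})=
\begin{cases}
(\hat T_n+\delta_n\hat x,\ j_n+1), & \text{after a success},\\
(\hat T_n,\ \max\{j_n-1,0\}), & \text{after a failure}.
\end{cases}
\end{equation}

We call \eqref{eq:shift}--\eqref{eq:update} the \textit{universal controller}. After checking the shift maneuver, we analyze it in three phases. Phase 1 shows that $x$ solves a linear equation whatever the sensor is (Lemma~\ref{lem:identity}). Phase 2 shows that this equation is nondegenerate for informative sensors (Lemma~\ref{lem:injective}). Phase 3 shows that the tests are eventually reliable (Lemmas~\ref{lem:test} and~\ref{lem:accurate}).

\begin{lemma}\label{lem:shift}
If $|\Delta|\le\Delta_0$, the maneuver~\eqref{eq:shift} satisfies $|\omega|\le\bar\omega$, lasts $2\pi r_d/V$, and moves $c$ by $\Delta$ along a path of length at most $2|\Delta|$. A probe with such a shift lasts at most $t_{\rm p}=4\pi r_d/V+\tau$.
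\end{lemma}
\begin{IEEEproof}
We have $R\ge r_d-\Delta_0/\pi=V/\bar\omega$. The duration is $V^{-1}\int_0^{2\pi}R\,d\psi=2\pi r_d/V$. By~\eqref{eq:center}, $dc/d\psi=(r_d-R)e^{i\psi}$, which has modulus at most $|\Delta|/\pi$. Since $\psi$ decreases by $2\pi$, the displacement is $\int_0^{2\pi}(R-r_d)e^{i\psi}d\psi=\Delta$. The rest of a probe takes at most $\tau$ plus one revolution.
\end{IEEEproof}

For fixed $\hat T$ and $j$, let $A=\E\,\mathsf a$ and $b=\E\,\mathsf b$. For a bounded measurable function $F:\C\to\C$, define $M(F,x)v\in L^2(\mu)$ by
\[
\big(M(F,x)v\big)(\kappa,l)=\frac1{2\pi}\iint F\big(e^{-i\phi}(x-\xi)\big)\,D_{iv}\Phi_{\kappa,l}(\xi,\phi)\,d\xi\,d\phi .
\]
This vanishes when $F$ is constant. It is continuous in $x$, as is seen by substituting $x-\xi$ for $\xi$ and using dominated convergence. By~\eqref{eq:probe},
\begin{equation}\label{eq:AM}
(Av)(\cdot,\cdot,\nu)=M(F_{\delta,\nu},x)v,\qquad F_{\delta,\nu}(u)=\chi(\zs+\delta u,\nu).
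\end{equation}

\begin{lemma}\label{lem:identity}
For every sensor, every level, and every $x\in\C$, we have $b=Ax$.
\end{lemma}
\begin{IEEEproof}
Fix $(\kappa,l,\nu)$ and let $Y(\xi,\phi)=F_{\delta,\nu}(e^{-i\phi}(x-\xi))$. For real $\zeta$, the map $(\xi,\phi)\mapsto(x+e^{i\zeta}(\xi-x),\phi+\zeta)$ rotates the pose of the UAV about the target. It preserves both $Y$ and $d\xi\,d\phi$. Hence
\[
\iint Y(\xi,\phi)\,\Phi_{\kappa,l}\big(x+e^{i\zeta}(\xi-x),\phi+\zeta\big)\,d\xi\,d\phi
\]
does not depend on $\zeta$. The function $Y$ is bounded, and $g$ is either Gaussian or $C^1$ with compact support. We may therefore differentiate under the integral at $\zeta=0$, which gives
\[
\iint Y\,(\partial_\phi+D_{i\xi}-D_{ix})\Phi_{\kappa,l}\,d\xi\,d\phi=0 .
\]
This is the component $(\kappa,l,\nu)$ of $2\pi(b-Ax)$.
\end{IEEEproof}

The strength of the signal at scale $\delta=2^{-j}$ is measured by
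\[
s(\delta)=\min_{|x|\le1/2}\smin(A).
\]

\begin{lemma}\label{lem:injective}
Suppose that $j=0$ or $|x|\le1/2$.
\begin{itemize}
\item[(i)] If $F$ is not almost everywhere constant on $\{|u|<1/2\}$, then $M(F,x)$ is injective.
\item[(ii)] If the sensor is informative, then $A$ is injective. In particular, $s(\delta)>0$ at every level.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) Suppose that $M(F,x)v=0$ with $v\ne0$, and let $Y(\xi,\phi)=F(e^{-i\phi}(x-\xi))$. The tempered distribution $\vartheta\mapsto\iint Y\,D_{iv}(g\vartheta)$ on $\re^2\times S^1$ then has zero Fourier transform, so it is zero. Since $g$ is smooth where it is positive, $\iint Y\,D_{iv}\Psi=0$ for every smooth $\Psi$ with compact support in $\{g>0\}\times S^1$.

Take $\Psi=\vartheta_1(\phi)\,\vartheta_2(e^{-i\phi}(x-\xi))$, where $\vartheta_1$ and $\vartheta_2$ are smooth and $\vartheta_2$ has compact support in $\{|u|<1/2\}$. The hypothesis on $j$ and $x$ ensures that $g>0$ on the support of $\Psi$. Substituting $u=e^{-i\phi}(x-\xi)$ gives
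\[
\int_0^{2\pi}\vartheta_1(\phi)\left[\int F(u)\,D_{ive^{-i\phi}}\vartheta_2(u)\,du\right]d\phi=0 .
\]
The bracket is continuous in $\phi$ and $\vartheta_1$ is arbitrary, so the bracket vanishes for all $\phi$. The vector $ive^{-i\phi}$ takes every direction. Thus $F$ has zero distributional gradient on the disc and is almost everywhere constant there.

(ii) Suppose that $Av=0$ with $v\neq0$. By~\eqref{eq:AM} and (i), for almost every $\nu$ the function $\chi(\cdot,\nu)$ is almost everywhere constant on $\{|z-\zs|<\delta/2\}$. Choose a countable dense set of such $\nu$. Outside one null set of $z$ in this disc, the functions $\chi(z,\cdot)$ agree on the dense set, and hence everywhere by continuity. The laws $Q(z,\cdot)$ then coincide, so the sensor is not informative. Finally, $s(\delta)>0$ follows from continuity in $x$.
\end{IEEEproof}

We give pairs the Hilbert norm $\norm{(A,b)}^2=\norm{A1}^2+\norm{Ai}^2+\norm{b}^2$. A test is called \textit{accurate} if $\norm{(\hat A-A,\hat b-b)}\le\varepsilon$.

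\begin{lemma}\label{lem:test}
Consider an accurate test.
\begin{itemize}
\item[(i)] If it passes, then $|\hat x-x|\le1/8$ and $\smin(A)\ge8\varepsilon$.
\item[(ii)] It passes if $\smin(A)\ge\varepsilon(11+8|x|)$. In particular, it passes if $|x|\le1/2$ and $s(\delta)\ge15\varepsilon$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Accuracy gives $|\smin(\hat A)-\smin(A)|\le\varepsilon$, and $\hat A$ is injective in both cases. The vector $\hat A\hat x$ is the orthogonal projection of $\hat b$ onto the range of $\hat A$. With Lemma~\ref{lem:identity}, this yields
\begin{equation}\label{eq:ls}
\smin(\hat A)\,|\hat x-x|\le\norm{\hat b-\hat Ax}\le\varepsilon(1+|x|).
\end{equation}
In case (i), insert $|x|\le|\hat x|+|\hat x-x|$ and use~\eqref{eq:test} to obtain $8\varepsilon(1+|\hat x|)|\hat x-x|\le\varepsilon(1+|\hat x|)$. The bound on $\smin(A)$ also follows from~\eqref{eq:test}. In case (ii), $\smin(\hat A)\ge\varepsilon(10+8|x|)$, so~\eqref{eq:ls} gives $|\hat x-x|\le1/8$. Then $9+8|\hat x|\le10+8|x|$, and~\eqref{eq:test} holds.
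\end{IEEEproof}

Part (i) assumes nothing about the sensor or about where the target is. This is what allows the UAV to shrink its maneuvers safely.

\begin{lemma}\label{lem:accurate}
For every sensor and every $T$, almost surely all but finitely many tests are accurate.
\end{lemma}
\begin{IEEEproof}
Since $D_{i\xi}g=0$ and $\sum_l l^22^{-|l|}/3=4$, a direct computation gives
\begin{equation}\label{eq:bound}
\norm{(\mathsf a,\mathsf b)}^2=\frac{|\nabla g|^2+(6+|\xi|^2)g^2}{f^2}\le24\pi^2<16^2
\end{equation}
for both choices of $f$ and $g$. We use the following inequality~\cite[Theorem 3.5]{Pinelis94}. If $X_1,\dots,X_N$ are martingale differences in a separable Hilbert space with $\norm{X_k}\le32$, then
\begin{equation}\label{eq:pinelis}
\Prob\big(\norm{X_1+\dots+X_N}\ge N\varepsilon\big)\le2\exp(-N\varepsilon^2/2048).
\end{equation}
Given the past, the probes of stage $n$ form an initial segment of an independent and identically distributed sequence. By~\eqref{eq:tol} and~\eqref{eq:pinelis}, each test of that stage is inaccurate with probability at most $2(n+1)^{-3}$. Since $N_n\le\max\{1,2S_{n-1}\}$, we have $N_n\le S_n<3^n$, so the stage has at most $2n$ tests. The Borel--Cantelli lemma completes the proof.
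\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Consider the dynamics~\eqref{eq:dyn} under the universal controller, with $\bar\omega>V/r_d$. For every informative sensor and every initial state, $|\omega|\le\bar\omega$ at all times, and almost surely $r(t)\to r_d$ and $\theta(t)\to\pi/2$ as $t\to\infty$.
\end{theorem}
\begin{IEEEproof}
The input bound follows from Lemma~\ref{lem:shift}. Every stage has a finite duration of at least $\tau$. By Lemma~\ref{lem:accurate}, we may assume that all tests are accurate from some stage $n_0$ on. A failed stage $n$ ends with a test for which $N>S_{n-1}\ge n-1$. The tolerance of that test is at most $80\sqrt{\ln(n+1)/n}$, which tends to zero.

Step 1: Some stage $n\ge n_0$ succeeds. Otherwise $\hat T_n$ is eventually constant and $j_n$ is eventually $0$. Then $x$ and $A$ are fixed, and $\smin(A)>0$ by Lemma~\ref{lem:injective}. Lemma~\ref{lem:test}(ii) then rules out failure for large $n$, which is a contradiction.

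Step 2: For all large $n$,
\begin{equation}\label{eq:lock}
|T-\hat T_n|\le\delta_n/2 .
\end{equation}
After a success at a stage $n\ge n_0$, Lemma~\ref{lem:test}(i) gives $|T-\hat T_{n+1}|\le\delta_n/8=\delta_{n+1}/4$. A failure keeps the estimate and does not reduce the scale. Hence~\eqref{eq:lock} holds at every stage after the success found in Step 1.

Step 3: $\delta_n\to0$. Fix $J$. By Lemma~\ref{lem:injective}, $\min_{j\le J}s(2^{-j})>0$. By~\eqref{eq:lock} and Lemma~\ref{lem:test}(ii), every sufficiently late stage with $j_n\le J$ succeeds. The level therefore rises above $J$ and never again falls below $J$.

Step 4: For all large $n$,
\begin{equation}\label{eq:err}
d(t)\le12\,\delta_n\quad\text{throughout stage }n.
\end{equation}
Indeed, $j_{n-1},j_n\ge1$ for large $n$, so the draws in these two stages satisfy $|\xi|<1$. By~\eqref{eq:lock} and $\delta_{n-1}\le2\delta_n$, every shift in stage $n$ starts within $3\delta_n$ of $T$ and ends within $3\delta_n/2$ of $T$. Its displacement is at most $9\delta_n/2$, which is eventually below $\Delta_0$. Lemma~\ref{lem:shift} gives~\eqref{eq:err}, and so $d(t)\to0$.
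\end{IEEEproof}

\begin{remark}
Randomization cannot be removed from Theorem~\ref{th:main}. Given a deterministic controller, consider its trajectory when all readings are zero, and choose $T$ so that $c(t)\not\to T$. Take the sensor $y=\one\{r>r_d\}$ and change it to zero at the countably many points $z(t_k)$. This sensor is informative, yet the controller reads only zeros and fails.
\end{remark}

We next show that, among sensors with a density, Theorem~\ref{th:main} covers every sensor for which the mission is possible.

\begin{theorem}\label{th:converse}
Suppose that the sensor has a density and is not informative. Then every controller, including one designed for this sensor, satisfies $\Prob_T(d(t)\to0)=0$ for almost every initial state $T$.
\end{theorem}
\begin{IEEEproof}
Let $Q(z,\cdot)=Q_0$ for $z\in B\setminus Z$, where $B$ is a disc centered at $\zs$ and $Z$ is a Borel null set. Put $z_k(T)=e^{-i\psi(t_k)}(T-p(t_k))$. For a fixed seed and fixed $y_1,\dots,y_{k-1}$, this is an isometry in $T$. Let $\mathcal R_n$ be the law of the seed and the readings when the first $n$ readings are drawn from $\lambda$ and the others from $Q_0$, all independently. This law does not involve $T$. Let $\mathcal L_n(T)=\prod_{k\le n}q(z_k(T),y_k)$. By Tonelli's theorem, for every $n\ge0$,
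\[
\int\Prob_T\big(z_{n+1}(T)\in Z\big)\,dT=\E_{\mathcal R_n}\int\mathcal L_n(T)\,\one\{z_{n+1}(T)\in Z\}\,dT=0 .
\]
Hence, for almost every $T$, the event $\{d(t)\to0\}$ is contained, up to a $\Prob_T$-null set, in the union over $n$ of the events
\[
E_n(T)=\{z_k(T)\in B\setminus Z\text{ for all }k>n,\ \text{and }c(t_k)\to T\}.
\]
A reading taken in $B\setminus Z$ has law $Q_0$, so the measures $\Prob_T$ and $\mathcal L_n(T)\,\mathcal R_n$ agree on $E_n(T)$. For a fixed seed and fixed readings, $c(t_k)\to T$ holds for at most one $T$. Therefore
\[
\int\Prob_T(E_n(T))\,dT=\E_{\mathcal R_n}\int\mathcal L_n(T)\,\one_{E_n(T)}\,dT=0 ,
\]
and the theorem follows.
\end{IEEEproof}

\section{Convergence Rate of the Controller}\label{sec:rate}

In this section we bound the error of the universal controller, with no change to its design. We then compare it with controllers that know the sensor.

\begin{definition}
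Let $\alpha\ge1$ be an integer. A measurable and locally bounded map $h:\C\to\re^m$ has \textit{order} $\alpha$ if it is $C^\alpha$ near $\zs$, its derivatives of orders $1,\dots,\alpha-1$ vanish at $\zs$, and its derivative of order $\alpha$ does not.
\end{definition}

For such a map, $h(\zs+\delta u)=h(\zs)+\delta^\alpha H(u)+o(\delta^\alpha)$ uniformly for bounded $u$, where $H$ is a nonzero homogeneous polynomial of degree $\alpha$. There are also constants $L,\varrho_0>0$ such that
\begin{equation}\label{eq:lip}
|h(z)-h(z')|\le L\varrho^{\alpha-1}|z-z'|\quad\text{if }|z-\zs|,|z'-\zs|\le\varrho\le\varrho_0 .
\end{equation}
We consider three types of sensor.
\begin{itemize}
\item[(S1)] $y=h(z)+\text{noise}$, where $h$ has order $\alpha$ and the noise is independent with any fixed law.
\item[(S2)] $y=h(z)$, where $h$ has some order $\alpha$.
\item[(S3)] $y$ is the bit $\one\{h(z)>h(\zs)\}$, flipped with a fixed probability other than $1/2$, where $h$ is scalar and has order one.
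\end{itemize}

\begin{lemma}\label{lem:signal}
Let $\beta=\alpha$ for type (S1), and let $\beta=0$ for types (S2) and (S3). Then the sensor is informative, and there is $a_0\in(0,1]$ such that $s(\delta)\ge a_0\delta^\beta$ at every level.
\end{lemma}
\begin{IEEEproof}
Let $k=\alpha$ for (S2) and $k=0$ otherwise. For fixed $\nu$, define $G_{\delta,\nu}$ and its limit $G_\nu$ as $\delta\to0$ by
\[
\begin{array}{lll}
\text{(S1)} & G_{\delta,\nu}=\delta^{-\alpha}\big(F_{\delta,\nu}-\chi(\zs,\nu)\big), & G_\nu=i\chi(\zs,\nu)\,\nu\cdot H,\\[1mm]
\text{(S2)} & G_{\delta,\nu}=e^{-i\delta^{-\alpha}\nu\cdot h(\zs)}F_{\delta,\delta^{-\alpha}\nu}, & G_\nu=e^{i\nu\cdot H},\\[1mm]
\text{(S3)} & G_{\delta,\nu}=F_{\delta,\nu}, & G_\nu=\text{const}+(1-2p_{\rm f})(e^{i\nu}-1)\one\{H>0\},
\end{array}
\]
where $p_{\rm f}$ is the flip probability. The convergence holds in $L^1(\{|u|<2\})$. In each case, for $\nu$ in a set of positive measure, $G_\nu$ is not almost everywhere constant on $\{|u|<1/2\}$. For (S1) this uses $\chi(\zs,\nu)\ne0$ for small $\nu$.

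Let $j\ge1$ and $|x|\le1/2$. Then $M(F,x)$ depends only on the values of $F$ on $\{|u|<2\}$, and its norm is at most a constant times the $L^1$ norm of $F$ on that disc. Keep only the $k$th component of $\Gamma_\delta$ in~\eqref{eq:AM}. Since $M$ vanishes on constants,
\[
\delta^{-2\beta}\norm{Av}^2\ge2^{-k-1}\int\norm{M(G_{\delta,\nu},x)v}^2\,\mathcal N(0,I_m)(d\nu).
\]
Consider any sequence with $\delta\to0$, $x\to x_0$, and $v\to v_0$, where $|v_0|=1$. The integrand tends to $\norm{M(G_\nu,x_0)v_0}^2$, which is positive on a set of positive measure by Lemma~\ref{lem:injective}(i). Fatou's lemma and compactness give $\liminf_{\delta\to0}\delta^{-\beta}s(\delta)>0$.

The sensor is therefore informative, since otherwise $s(\delta)=0$ for small $\delta$. Lemma~\ref{lem:injective}(ii) covers the finitely many remaining levels.
\end{IEEEproof}

For large $t$, define
\[
\rho(t)=\left(\frac{\ln\ln t}{t}\right)^{1/(2\alpha)} .
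\]

\begin{theorem}\label{th:rate}
Consider the dynamics~\eqref{eq:dyn} under the universal controller. For each sensor of type (S1), (S2), or (S3), there is a constant $K$ such that the following holds almost surely from every initial state.
\begin{itemize}
\item[(i)] For type (S1), $d(t)\le K\rho(t)$ for all large $t$.
\item[(ii)] For types (S2) and (S3), $d(t)\le\exp(-t/(K\ln t))$ for all large $t$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
We consider only large $n$, so that all tests are accurate and~\eqref{eq:lock} and~\eqref{eq:err} hold. All but finitely many probes last at most $t_{\rm p}$. Hence every time $t$ in stage $n$ satisfies
\begin{equation}\label{eq:time}
t\le2t_{\rm p}S_n .
\end{equation}
By Lemmas~\ref{lem:test}(ii) and~\ref{lem:signal}, a test in stage $n$ passes whenever
\[
N\ge\bar N_n=(1200/a_0)^2\,\delta_n^{-2\beta}\ln(n+1).
\]
Thus $N_n\le2\bar N_n$ at every late stage. If the stage fails, then $S_{n-1}<N_n<\bar N_n$, and so $S_n<2\bar N_n$.

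(i) Let $W_n=S_n/\bar N_n$. Then $W_n\le(\delta_n/\delta_{n-1})^{2\alpha}W_{n-1}+2$. If stage $n-1$ succeeds, this gives $W_n\le4^{-\alpha}W_{n-1}+2$. If it fails, then $W_{n-1}<2$ and $W_n\le2\cdot4^\alpha+2$. Hence $\limsup W_n$ is bounded by a constant that depends only on $\alpha$. For a constant $K_1$ and all large $n$,
\begin{equation}\label{eq:dn}
\delta_n^{2\alpha}\le K_1\ln(n+1)/S_n .
\end{equation}
If $n\le(\ln S_n)^2$, then $\ln(n+1)\le3\ln\ln S_n$, and~\eqref{eq:dn} gives $\delta_n\le(3K_1)^{1/(2\alpha)}\rho(S_n)$.

Suppose instead that $n>(\ln S_n)^2$. Each failure at least doubles $S+1$, so at most $\log_2(S_n+1)$ of the first $n$ stages fail. Therefore $j_n\ge n-1-2\log_2(S_n+1)$ and
\[
\delta_n\le2^{1-n}(S_n+1)^2\le2^{1-(\ln S_n)^2}(S_n+1)^2\le\rho(S_n)
\]
for large $n$. In both cases, \eqref{eq:err}, \eqref{eq:time}, and the eventual monotonicity of $\rho$ give (i).

(ii) Here $\bar N_n=O(\ln n)$. A failure would require $n\le S_n<2\bar N_n$, so all late stages succeed. Then $12\delta_n\le2^{-n/2}$ for large $n$, and $S_n=O(n\ln n)$ with a deterministic constant. Combining these with~\eqref{eq:err} and~\eqref{eq:time} gives (ii).
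\end{IEEEproof}

For the lower bound we need a standard change of measure.

\begin{lemma}\label{lem:change}
Fix a controller. Suppose that under $\Prob$ and $\Prob'$ the $k$th reading is conditionally Gaussian with covariance $\sigma^2I_m$ and with means $h_k$ and $h_k'$, which are functions of the seed and the earlier readings. Let the event $E$ depend only on the seed and the readings up to a fixed time $\bar t$. If $\sum_{t_k\le\bar t}|h_k-h_k'|^2\le\sigma^2J$ on $E$, then $\Prob'(E)^2\le e^J\,\Prob(E)$.
\end{lemma}
\begin{IEEEproof}
Let $X=\sigma^{-2}\sum_{t_k\le\bar t}(h_k'-h_k)\cdot(y_k-h_k)$ and $Y=\sigma^{-2}\sum_{t_k\le\bar t}|h_k'-h_k|^2$. The sums have at most $\bar t/\tau$ terms, and whether $t_k\le\bar t$ is decided before $y_k$ is read. Hence the likelihood ratio is $e^{X-Y/2}$, and $\E\,e^{2X-2Y}=1$. By the Cauchy--Schwarz inequality, $\Prob'(E)^2\le\Prob(E)\,\E[e^{2X-2Y}e^Y\one_E]\le e^J\Prob(E)$.
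\end{IEEEproof}

\begin{theorem}\label{th:lower}
Consider a sensor of type (S1) with noise law $\mathcal N(0,\sigma^2I_m)$, $\sigma>0$. There is $\gamma>0$ such that, for every controller, including one designed for this sensor, and for almost every initial state,
\[
\limsup_{t\to\infty}\,d(t)/\rho(t)\ge\gamma\quad\text{almost surely.}
\]
\end{theorem}
\begin{IEEEproof}
Define $\gamma$ by $100\cdot11^{2\alpha-2}\alpha L^2\gamma^{2\alpha}=\sigma^2\tau$, and suppose that the claim is false. Then there are $t_\star$, $p_0>0$, and a bounded set $G$ of positive measure such that
\[
\Prob_{T'}\big(|c(t)-T'|\le\gamma\rho(t)\text{ for all }t\ge t_\star\big)\ge p_0\quad\text{for all }T'\in G .
\]
Increase $t_\star$ so that $\rho$ is decreasing on $[t_\star,\infty)$ and $11\gamma\rho(t_\star)\le\varrho_0$. Let $T$ be a Lebesgue density point of $G$. For every large $n$, there is $T_n\in G$ with $4^{-n}\le|T_n-T|\le2\cdot4^{-n}$. Define $\bar t_n\ge t_\star$ by $\gamma\rho(\bar t_n)=4^{-n}/5$, and let
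\[
E_n=\{|c(t)-T_n|\le\gamma\rho(t)\text{ for all }t\in[t_\star,\bar t_n]\}.
\]
Then $\Prob_{T_n}(E_n)\ge p_0$. These events are disjoint. Indeed, for $n'>n$ we have $|T_n-T_{n'}|\ge4^{-n}/2$, whereas on $E_n\cap E_{n'}$ both points would be within $4^{-n}/5$ of $c(\bar t_n)$.

We compare $\Prob_T$ with $\Prob_{T_n}$, using the notation $z_k(T)$ from the proof of Theorem~\ref{th:converse}. The readings before $t_\star$ contribute to the sum in Lemma~\ref{lem:change} an amount bounded independently of $n$, because $h$ is locally bounded and $|p(t)|\le Vt$. For all $k$,
\[
|z_k(T)-z_k(T_n)|=|T-T_n|\le10\gamma\rho(\bar t_n).
\]
On $E_n$, for $t_k\in[t_\star,\bar t_n]$, both points are within $11\gamma\rho(t_k)$ of $\zs$. By~\eqref{eq:lip}, these readings contribute at most
\[
100\cdot11^{2\alpha-2}L^2\gamma^{2\alpha}\rho(\bar t_n)^2\sum_{t_\star\le t_k\le\bar t_n}\rho(t_k)^{2\alpha-2}.
\]
Since readings are at least $\tau$ apart,
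\[
\sum_{t_\star\le t_k\le\bar t_n}\rho(t_k)^{2\alpha-2}\le\frac{(\ln\ln\bar t_n)^{1-1/\alpha}}{\tau}\int_0^{\bar t_n}t^{1/\alpha-1}dt=\frac{\alpha\ln\ln\bar t_n}{\tau\,\rho(\bar t_n)^2}.
\]
By the choice of $\gamma$, Lemma~\ref{lem:change} applies with $J=\ln\ln\bar t_n+O(1)=\ln n+O(1)$. Hence $\Prob_T(E_n)\ge p_0^2e^{-J}\ge k_1/n$ for some $k_1>0$. The probabilities of these disjoint events then have an infinite sum, which is impossible.
\end{IEEEproof}

Theorems~\ref{th:rate} and~\ref{th:lower} match, including the iterated logarithm. For these sensors, knowing $h$ and $\sigma$ is worth at most a constant factor, which may depend on the sensor.

\section{A Revised Controller for Wind and Integration Drift}\label{sec:drift}

The universal controller integrates its own commands. Integration drift was the reason given in~\cite{Cao15} for avoiding position estimates, so we now examine its effect. Consider
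\begin{equation}\label{eq:wind}
\dot p=Ve^{i\psi}+w_1,\qquad\dot\psi=\omega+w_2,\qquad|w_1|+r_d|w_2|\le\eta .
\end{equation}
Here $w_1$ accounts for wind, airspeed error, and target motion, and $w_2$ is a turn-rate error. The disturbances are measurable and may depend on the whole past, including the draws already made, but not on future draws or readings.

The revised controller performs the same probes using the nominal variables $\hat p$, $\hat\psi$, and $\hat c$ obtained from~\eqref{eq:dyn}. Every stage now consists of exactly $N$ probes and one test with a fixed tolerance $\varepsilon$, followed by~\eqref{eq:update}. The controller starts from $\hat T_1=c(0)$ at a chosen scale $\delta_1=2^{-j_1}$, and it stores at most $N$ readings.

The nominal pose may drift arbitrarily far from the true pose. The next lemma shows that only the rate of this drift matters.

\begin{lemma}\label{lem:apparent}
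Define the \textit{apparent target} $\tilde T=\hat p+e^{i\hat\psi}z$. Then $z-\zs=e^{-i\hat\psi}(\tilde T-\hat c)$, and $\tilde T$ has speed at most $2\eta$ while $d(t)\le r_d$.
\end{lemma}
\begin{IEEEproof}
The identity follows from the definitions. By~\eqref{eq:wind}, $\dot z=-V-i(\omega+w_2)z-e^{-i\psi}w_1$. Hence the derivative of $\tilde T$ is $-e^{i\hat\psi}(iw_2z+e^{-i\psi}w_1)$. Finally, $|z|\le2r_d$ when $d\le r_d$.
\end{IEEEproof}

\begin{theorem}\label{th:drift}
Consider the dynamics~\eqref{eq:wind} and a sensor of type (S1) with $\alpha=1$ and noise law $\mathcal N(0,\sigma^2I_m)$, $\sigma>0$. There are positive constants $\delta_\star$, $k_0$, $k_1$, and $K$, depending only on the sensor and on $V$, $r_d$, $\bar\omega$, and $\tau$, with the following properties.
\begin{itemize}
\item[(i)] Let $\delta_1\le\delta_\star$, $d(0)\le\delta_1/2$, $\varepsilon\le k_0\delta_1$, and $\eta N\le k_0\varepsilon$. For every disturbance and every $\bar n$, with probability at least $1-2\bar n\exp(-N\varepsilon^2/8192)$, the revised controller achieves
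\[
d(t)\le16\max\{2^{1-n}\delta_1,\ K\varepsilon\}\quad\text{throughout every stage }n\le\bar n .
\]
\item[(ii)] Let $\eta>0$ be sufficiently small. For every controller, every initial state, and every time $t_\star$, there is a disturbance under which, with probability at least $1/4$, $d(t)\ge k_1\eta^{1/3}$ at some time in $[t_\star,t_\star+k_1\eta^{-2/3}]$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(i) Let $L_1=L/\sigma$. Since $|\nu|e^{-\sigma^2|\nu|^2/2}\le1/\sigma$, \eqref{eq:lip} gives
\begin{equation}\label{eq:chilip}
|\chi(z,\nu)-\chi(z',\nu)|\le L_1|z-z'|
\end{equation}
for all $\nu$ and all $z,z'$ within $\varrho_0$ of $\zs$. Let $16\delta_\star=\min\{1,r_d,\varrho_0,\Delta_0\}$ and $K=30/a_0$, with $a_0$ from Lemma~\ref{lem:signal}. Let $k_0=\min\{6L_1,\,1/K,\,1/(96L_1t_{\rm p})\}$, and put $D=2\eta Nt_{\rm p}$. Then $D\le\varepsilon/(48L_1)$.

Let $\tilde T_n$ be the apparent target at the start of stage $n$. We define $x$, $A$, $b$, and accuracy in that stage as for a stationary target at $\tilde T_n$. We show by induction that, as long as all earlier tests were accurate, stage $n$ starts with
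\begin{equation}\label{eq:ind}
|\tilde T_n-\hat T_n|\le\delta_n/2,\qquad|\tilde T_n-\hat c|\le4\delta_n,\qquad\varepsilon/(6L_1)\le\delta_n\le\delta_1 .
\end{equation}
This holds for $n=1$. Assume it for $n$, and note that $D\le\delta_n/8$.

Every shift in the stage has displacement at most $11\delta_n/2\le\Delta_0$. By Lemma~\ref{lem:shift}, the stage lasts at most $Nt_{\rm p}$, and $\hat c$ stays within $15\delta_n$ of $\tilde T_n$. While $d\le r_d$, Lemma~\ref{lem:apparent} gives $|\tilde T-\tilde T_n|\le D$, and hence $d\le15\delta_n+D<16\delta_n\le r_d$. By continuity, these bounds hold throughout the stage.

Each reading is thus taken within $D$ of the point~\eqref{eq:probe}. By~\eqref{eq:bound} and~\eqref{eq:chilip}, the mean of $(\mathsf a,\mathsf b)$, conditional on the history before the probe, is within $16L_1D\le\varepsilon/2$ of $(A,b)$. Apply~\eqref{eq:pinelis} with $\varepsilon/2$ to the deviations from these conditional means. It follows that the test is inaccurate with conditional probability at most $2\exp(-N\varepsilon^2/8192)$. Suppose that it is accurate.

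If the test passes, Lemma~\ref{lem:test}(i) gives $|\tilde T_{n+1}-\hat T_{n+1}|\le\delta_n/8+D\le\delta_{n+1}/2$. Subtracting the constant $\chi(\zs,\nu)$ in~\eqref{eq:AM} and using~\eqref{eq:bound} and~\eqref{eq:chilip}, we obtain $\smin(A)\le24L_1\delta_n$. Since $\smin(A)\ge8\varepsilon$, we have $\delta_{n+1}\ge\varepsilon/(6L_1)$.

If the test does not pass, then $|\tilde T_{n+1}-\hat T_{n+1}|\le\delta_n/2+D\le\delta_{n+1}/2$. Lemma~\ref{lem:test}(ii) gives $a_0\delta_n<15\varepsilon$, so $\delta_{n+1}<K\varepsilon\le\delta_1$.

In both cases, the stage ends with $|\tilde T_{n+1}-\hat c|\le3\delta_n/2+D\le4\delta_{n+1}$. This proves~\eqref{eq:ind} for $n+1$ and shows that $\delta_{n+1}\le\max\{\delta_n/2,K\varepsilon\}$. A union bound over the stages proves (i).

(ii) Let $U=k_1\eta^{-2/3}$ and $I=[t_\star,t_\star+U]$. Consider the two disturbances with $w_2=0$ and $w_1=\pm\eta\one_I(t)$. Denote the corresponding laws by $\Prob^\pm$, and the relative positions, as functions of the seed and the readings, by $z^\pm$. Then $z^+=z^-$ before $t_\star$, and $|z^+-z^-|=2\eta(t-t_\star)$ on $I$. The events
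\[
E^\pm=\{|z^\pm(t)-\zs|<\eta U\text{ for all }t\in I\}
\]
are therefore disjoint. Let $\eta$ be so small that $3\eta U\le\varrho_0$ and $U\ge\tau$. On $E^+$, the sum in Lemma~\ref{lem:change} is at most $(2U/\tau)(2L\eta U)^2=8L^2k_1^3/\tau$. Choose $k_1$ so that this equals $\sigma^2\ln2$. Then
\[
\Prob^+(E^+)^2\le2\,\Prob^-(E^+)\le2\big(1-\Prob^-(E^-)\big).
\]
So $\Prob^+(E^+)$ and $\Prob^-(E^-)$ cannot both exceed $3/4$. Since $\eta U=k_1\eta^{1/3}$, this proves (ii).
\end{IEEEproof}

\begin{remark}
For $\Lambda\ge1$ and small $\Lambda\eta>0$, the choices $\varepsilon=(16384\Lambda\eta/k_0)^{1/3}$ and $N=\lceil8192\Lambda/\varepsilon^2\rceil$ satisfy the conditions in (i). After the transient, the error is $O((\Lambda\eta)^{1/3})$, and the probability of losing this guarantee is at most $2e^{-\Lambda}$ per stage. By (ii), the exponent $1/3$ is optimal. Unlike Theorem~\ref{th:main}, this result is local, and its tuning uses bounds on $\eta$ and on the sensor constants $a_0$, $L_1$, and $\varrho_0$. It still does not use $h$.
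\end{remark}

\section{Illustrative Examples}\label{sec:examples}

The following examples are consequences of the theorems for the dynamics~\eqref{eq:dyn}; they are not simulations. The same universal controller is used in all of them.

\textit{Classical measurements.} The range $r$, the bearing $\theta$, and the range rate $-V\cos\theta$ each have order one. So does a signal strength $h_0-h_1\ln(r^2+h_2^2)+h_3(\theta)$ with unknown power $h_0$, path-loss coefficient $h_1\ne0$, altitude $h_2\ne0$, and $C^1$ antenna pattern $h_3$. With independent additive noise of any fixed law, even a biased or heavy-tailed one, the error is $O(\sqrt{\ln\ln t/t})$. With Gaussian noise, this rate is optimal.

\textit{A sensor that peaks on the orbit.} A side-looking antenna with reading $\sin\theta$ plus Gaussian noise has order two. The error is $O((\ln\ln t/t)^{1/4})$, which is again optimal.

\textit{Weak sensors.} Theorem~\ref{th:main} applies to a reading that is pure zero-mean noise whose variance is strictly increasing in the range. It also applies to a range sensor that returns zero unless $z$ lies in a small disc around $\zs$. In that case the UAV may start far outside the sensing region.

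\textit{Quantized range.} Suppose that the reading only identifies which of finitely many intervals of positive length contains $r$. If $r_d$ is a boundary between two intervals, the universal controller achieves exact circumnavigation. Otherwise, by Theorem~\ref{th:converse}, every controller fails from almost every initial state.

\section{Conclusion and Future Work}\label{sec:conclusion}

We characterized, among sensors with a density, those that allow a UAV to circumnavigate a stationary target in still air. They are the sensors whose output law is not almost everywhere constant near the desired relative position. One randomized controller with bounded turn rate works for all of them, because it locates the target as the center of symmetry of the readings. For smooth sensors of finite order with Gaussian noise, it converges at the best rate that a calibrated controller could achieve. For such sensors of order one, a revised controller is locally robust to wind and drift.

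Several questions remain. The constants were chosen to keep the proofs short, and a flight implementation would need far fewer probes. For noise-free smooth sensors, our bound $\exp(-t/(K\ln t))$ falls short of the exponential rate obtained in~\cite{Cao15} with calibrated continuous measurements. It is also open whether exact circumnavigation with an unknown sensor is possible in a strong steady wind.

\begin{thebibliography}{99}

\bibitem{Shames12} I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, ``Circumnavigation using distance measurements under slow drift,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~4, 2012.

\bibitem{Deghat14} M. Deghat, I. Shames, B. D. O. Anderson, and C. Yu, ``Localization and circumnavigation of a slowly moving target using bearing measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~8, 2014.

\bibitem{Matveev11} A. S. Matveev, H. Teimoori, and A. V. Savkin, ``Range-only measurements based target following for wheeled mobile robots,'' \emph{Automatica}, vol.~47, no.~1, 2011.

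\bibitem{CaoMCK13} Y. Cao, J. Muse, D. Casbeer, and D. Kingston, ``Circumnavigation of an unknown target using UAVs with range and range rate measurements,'' arXiv:1308.6250, 2013.

\bibitem{Cao15} Y. Cao, ``UAV circumnavigating an unknown target under a GPS-denied environment with range-only measurements,'' arXiv:1404.3221, 2014.

\bibitem{Milutinovic17} D. Milutinovi\'c, D. Casbeer, Y. Cao, and D. Kingston, ``Coordinate frame free Dubins vehicle circumnavigation using only range-based measurements,'' \emph{Int. J. Robust Nonlinear Control}, vol.~27, 2017.

\bibitem{Dong20} F. Dong, K. You, L. Xie, and Q. Hu, ``Coordinate-free circumnavigation of a moving target via a PD-like controller,'' arXiv:2002.06507, 2020.

\bibitem{Ajami21} A. Ajami, J.-P. Gauthier, and L. Sacchelli, ``Dynamic output stabilization of control systems: An unobservable kinematic drone model,'' \emph{Automatica}, vol.~125, 2021.

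\bibitem{Sui26} D. Sui and M. Deghat, ``A bearing-rate-free implementation of a scalar estimator for bearing-only target localization and circumnavigation,'' arXiv:2611.11948, 2026.

\bibitem{Hashemi13} A. Hashemi, Y. Cao, D. Casbeer, and G. Yin, ``UAV circumnavigation of an unknown target without location information using noisy range-based measurements,'' arXiv:1309.6007, 2013.

\bibitem{Cochran09} J. Cochran and M. Krstic, ``Nonholonomic source seeking with tuning of angular velocity,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~4, 2009.

\bibitem{DongIso20} F. Dong \emph{et al.}, ``Coordinate-free isoline tracking in unknown 2-D scalar fields,'' arXiv:2003.12684, 2020.

\bibitem{ChenMitra17} J. Chen and U. Mitra, ``Unimodality-constrained matrix factorization for non-parametric source localization,'' arXiv:1711.07457, 2017.

\bibitem{Patra20} R. K. Patra, M. Banerjee, and G. Michailidis, ``A semi-parametric model for target localization in distributed systems,'' arXiv:2012.02025, 2020.

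\bibitem{Pierce97} D. Pierce and B. Kuipers, ``Map learning with uninterpreted sensors and effectors,'' \emph{Artificial Intelligence}, vol.~92, 1997.

\bibitem{Censi15} A. Censi and R. M. Murray, ``Bootstrapping bilinear models of Simple Vehicles,'' \emph{Int. J. Robotics Research}, vol.~34, 2015.

\bibitem{Philipona03} D. Philipona, J. K. O'Regan, and J.-P. Nadal, ``Is there something out there? Inferring space from sensorimotor dependencies,'' \emph{Neural Computation}, vol.~15, no.~9, 2003.

\bibitem{Horn88} B. K. P. Horn and E. J. Weldon, ``Direct methods for recovering motion,'' \emph{Int. J. Computer Vision}, vol.~2, 1988.

\bibitem{Hardle89} W. H\"ardle and T. M. Stoker, ``Investigating smooth multiple regression by the method of average derivatives,'' \emph{J. Amer. Statist. Assoc.}, vol.~84, 1989.

\bibitem{Sriperumbudur10} B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Sch\"olkopf, and G. R. G. Lanckriet, ``Hilbert space embeddings and metrics on probability measures,'' \emph{J. Mach. Learn. Res.}, vol.~11, 2010.

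\bibitem{Brockett00} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, 2000.

\bibitem{Farrell64} R. H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' \emph{Ann. Math. Statist.}, vol.~35, no.~1, 1964.

\bibitem{Pinelis94} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, no.~4, 1994.

\end{thebibliography}

\end{document}
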